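# The Price of Landmarks in Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy triplet comparisons are needed to embed $n$ items in $\mathbb R^d$ when every comparison is anchored at one of $\ell$ landmarks. Landmark Ordinal Embedding (LOE) draws $d+3$ landmarks at random and has a guarantee of order $d^8n\log n$. We prove lower bounds for all adaptive landmark algorithms on the Gaussian model used to benchmark LOE. For large $d$ and $d^{14}\le n\le e^d$, we match them up to absolute constants. Relative error $\epsilon$ costs $\Theta\big(nd\,\epsilon^{-2}\min\{d/\kappa,\epsilon^{-2}\}\big)$ queries. Here $\kappa$, capped at $d$, is $\ell-d$ for random landmarks, $\ell-d+\log n$ for the best greedy selection rule, and $\ell-d+\sqrt{d\log n}$ for the best rule of any kind. At high accuracy, $d+3$ random landmarks therefore need order $d$ times as many queries as $2d$ landmarks. Even a selector that knows the true embedding loses a factor of order $\sqrt{d/\log n}$.

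## 1 Introduction

Ordinal embedding recovers points in Euclidean space from answers to questions of the form "which of $j$ and $k$ is closer to $i$?". On large datasets it is attractive to draw $i$ from a small set of landmarks. Once the landmarks are placed, the other items can be located by one linear map. Ghosh, Chen and Yue [7] turned this idea into a linear-time algorithm, LOE. They proved that order $d^8n\log n$ comparisons with $d+3$ landmarks give constant error.

They expected that the power of $d$ could be lowered, and they asked how the error depends on the number of landmarks. Their analysis treats the conditioning of the landmarks as a constant. It thus leaves open how much statistical efficiency is lost by using few landmarks, and whether a better estimator, adaptive queries or a better choice of landmarks could win it back.

**Our contribution.** We answer these questions for the Gaussian model of [7]. For $\epsilon\le d^{-1/2}$, Theorem 6 gives the following optimal rates.

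| Landmarks | Queries for relative error $\epsilon$ |
|---|---|
| $d+3$, random (as in LOE) | $\Theta(nd^2/\epsilon^2)$ |
| $d+3$, best greedy rule | $\Theta(nd^2/(\epsilon^2\log n))$ |
| $d+3$, best rule of any kind | $\Theta(nd^{3/2}/(\epsilon^2\sqrt{\log n}))$ |
| $2d$, random or best rule | $\Theta(nd/\epsilon^2)$ |

For $d^{-1/2}\le\epsilon\le1/20$, the first rate becomes $\Theta(nd/\epsilon^4)$. So on this model $d^8n\log n$ can be improved to $nd$ at constant error, and no further.

The lower bounds have two parts. First, if all landmarks are nearly orthogonal to a subspace, then rotations of the other items inside that subspace are hard to detect. Second, such a subspace exists however the landmarks are chosen. For greedy rules we prove that one with much smaller projections exists. This applies to MaxMin, pivoted QR and $k$-means++ seeding.

## 2 Related Work

**Ordinal embedding.** Jain, Jamieson and Nowak [10] bound the error of maximum likelihood for uniformly sampled triplets. Known lower bounds concern noiseless comparisons [6, 12], a metric on known features [11], or one point in a known embedding [4]. To our knowledge, none captures the cost of restricting noisy comparisons to landmarks.

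**Landmark methods.** Landmark MDS and the MaxMin rule are due to de Silva and Tenenbaum [5]. Ordinal landmark designs appear in [1, 12]. The closest work to ours is [7], together with the perturbation theory it uses [2]. The latter shows that sufficiently many random landmarks are well conditioned. Both give upper bounds on the error.

**Subset selection.** Avron and Boutsidis [3] select $\ell$ of $n$ vectors while losing a factor $(n-d+1)/(\ell-d+1)$ in the squared Frobenius norm of the pseudoinverse. This is the linear-algebraic counterpart of our factor $d/(\ell-d)$.

We borrow several techniques. Combining Gaussian singular value tails with a union bound over subsets goes back to Szarek [18]. Our potential function is of the resolvent type used by Batson, Spielman and Srivastava [15]. Conditioning on the rows that lose a pivot step is used by Huang and Tikhomirov [9]. The test vectors that finish our greedy bound resemble those of Wei [19].

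## 3 Problem Statement

We use the synthetic model of [7]. The items are $x_j=\tau g_j$, where $g_1,\dots,g_n$ are independent $N(0,I_d)$ vectors and $\tau^2=1/\sqrt{2d}$. Write $X=[x_1,\dots,x_n]$ and $D_{ij}=\|x_i-x_j\|^2$.

A query $\langle i,j,k\rangle$ of distinct items has *logit* $\theta=D_{ij}-D_{ik}$. It returns $+1$ with probability $1/(1+e^{-\theta})$ and $-1$ otherwise, with independent noise on each call. The relative Procrustes error is

$$\operatorname{err}(\widehat X,X)=\frac1{\tau\sqrt{nd}}\min_{Q\in O(d),\,v\in\mathbb R^d}\|X-Q\widehat X-v\mathbf 1^\top\|_F .$$

A *landmark algorithm* has two phases. A selection rule, which may inspect $X$ at no cost, outputs an ordered list $S$ of $\ell$ distinct items. The query phase is told $S$, makes $m$ adaptive queries $\langle i,j,k\rangle$ with $i\in S$, and outputs $\widehat X$. We consider three nested classes of rules.

- **Random.** The list $S$ is uniform and independent of $X$.
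- **Greedy.** Items carry i.i.d. random labels, independent of $X$. Each step adds the unselected item with the highest score. The score is any measurable function of that item's point and label and of the points and labels of the earlier landmarks. Ties are broken by a uniform variable in the label.
- **Arbitrary.** The list $S$ is any randomized function of $X$.

Sampling in proportion to a weight of this form is also greedy: add Gumbel noise from the label to the log-weight. Rules that swap or delete landmarks belong only to the third class.

**Problem 1 (Landmark complexity).** For each class, find the least $m$, denoted $m^*$, for which some landmark algorithm has $\operatorname{err}(\widehat X,X)\le\epsilon$ with probability at least $2/3$.

Throughout, $d$ exceeds an absolute constant and

$$d^3\le n\le e^d,\qquad d+3\le\ell\le\sqrt n,\qquad 0<\epsilon\le1/20. \tag{3.1}$$

The answer is expressed through

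$$s_*=\kappa+\epsilon^2d,\qquad \kappa=\min\{d,\ \ell-d+\gamma\},\qquad \gamma=\begin{cases}0&\text{random},\\ \log n&\text{greedy},\\ \sqrt{d\log n}&\text{arbitrary}.\end{cases}\tag{3.2}$$

## 4 Flat and Stable Landmarks

This section introduces the two geometric properties that govern $m^*$, and the algorithm that attains it.

### 4.1 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly under (3.1). For matrices, $\|\cdot\|$ is the operator norm, $A^\dagger$ is the pseudoinverse, and
$$\|A\|_{(s)}=\|A\|_F+\sqrt s\,\|A\|.$$
We write $H$ for the orthogonal projection onto $\mathbf 1^\perp$. The vectors $g_i$, $i\in S$, are called $y_1,\dots,y_\ell$ in order of selection, and they form the rows of $Y$. A Gaussian matrix has i.i.d. $N(0,1)$ entries.

**Results we use.**

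- **(F1)** [13] If $0\preceq A\preceq I$ has trace $b$ and $g\sim N(0,I)$, then each of the events $g^\top Ag<b-2\sqrt{ub}$ and $g^\top Ag>b+2\sqrt{ub}+2u$ has probability at most $e^{-u}$. In particular, $\max_j\|g_j\|^2\le8d$ w.h.p.
- **(F2)** [17, Theorem 1.2] For $q\le\ell/2$, the $q$th smallest singular value of an $\ell\times\ell$ Gaussian matrix is at most $Cq/\sqrt\ell$ with probability at least $1-Ce^{-cq^2}$.
- **(F3)** [14, Theorem 5.17] If $F$ is 1-Lipschitz in Frobenius norm on $SO(\ell)$, then $\mathbb P(F>\mathbb EF+x)\le e^{-c\ell x^2}$ under Haar measure.
- **(F4)** [8, Propositions 10.1 and 10.2] For a $k\times(k+t)$ Gaussian matrix $G$ with $k,t\ge2$, we have $\mathbb E\|G^\dagger\|_F^2=k/(t-1)$ and $\mathbb E\|G^\dagger\|\le e\sqrt{k+t}/t$. For fixed $A$ and Gaussian $Z$ with $s$ columns, $\mathbb E\|AZ\|_F^2=s\|A\|_F^2$ and $\mathbb E\|AZ\|\le\|A\|_{(s)}$. Hence $\mathbb E\|AZ\|_{(s)}\le2\sqrt s\|A\|_{(s)}$.
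- **(F5)** Let $A,A'$ have the same size, with $A$ of full column rank. Then $\|A'-AQ\|_F\le2\|A^\dagger\|\,\|A'A'^\top-AA^\top\|_F$ for some orthogonal $Q$ [20, Lemma 5.4]. If $A'$ also has full column rank, then $\|A'^\dagger-A^\dagger\|\le2\|A'^\dagger\|\|A^\dagger\|\|A'-A\|$ [16].

### 4.2 Two Properties of a Landmark Set

The landmarks are **$(p,w)$-flat** if there is a subspace $V\subseteq\mathbb R^d$ of dimension $2p$ with $\|P_Vy_i\|\le w$ for every $i$. An average over $i$ would not suffice, since an algorithm can concentrate its queries on the most informative landmarks.

Let $Y_0$ consist of the first $\ell_0\le\min\{\ell,2d\}$ rows of $Y$. Put $B=(HY_0)^\dagger$, and let $P$ project onto the row space of $HY_0$. These landmarks are **$s$-stable** if

$$\|B\|_{(s)}\le C\sqrt{d/s}\qquad\text{and}\qquad\sum_{j=1}^n\|(I-P)g_j\|^2\le\epsilon^2nd/9. \tag{4.1}$$

The second condition is automatic when $HY_0$ has rank $d$.

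### 4.3 Embedding from Stable Landmarks

Fix a reference item $o$, and let $\theta_j$ have entries $\theta_{ij}=D_{ij}-D_{io}$, where $i$ runs over the first $\ell_0$ landmarks. Then $\theta_j+2\tau Y_0(x_j-x_o)$ is a multiple of $\mathbf 1$, so

$$P(x_j-x_o)=-B\theta_j/(2\tau). \tag{4.2}$$

If a query is repeated $M$ times and returns $+1$ exactly $Z$ times, we estimate its logit by $\widehat\theta=\log\frac{Z+1}{M-Z+1}$. The following variant of LOE implements (4.2). Step 2 is a form of the eigenvalue device of [7, 10].

> **Algorithm 1.** Relabel the landmarks as $1,\dots,\ell$. Let $\ell_1=\max\{\ell_0,d+3\}$.
>
> 1. Query each triplet within $[\ell_1]$ a total of $M_0$ times. Form a symmetric matrix $\widetilde E$ with zero diagonal whose other entries estimate $D_{ab}-D_{12}$, each as a sum of at most two logits.
> 2. Let $\lambda$ be the least eigenvalue of $-\frac12H\widetilde EH$ on $\mathbf 1^\perp$. Set $\widehat D_{ab}=\widetilde E_{ab}-2\lambda$ for $a\ne b$, and $\widehat D_{aa}=0$.
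> 3. Restrict $\widehat D$ to $[\ell_0]$. Let $\widehat Y$, with $\min\{d,\ell_0-1\}$ columns, minimize $\|\widehat Y\widehat Y^\top+H\widehat DH/(2\tau^2)\|_F$.
> 4. Draw $o$ uniformly outside $[\ell_0]$. For $i\in[\ell_0]$ and $j\notin\{i,o\}$, estimate $\theta_{ij}$ from $M$ queries. Set $\widehat\theta_{io}=0$ and $\widehat\theta_{ii}=\widehat\theta_{ii'}-\widehat D_{ii'}$ for a fixed $i'\in[\ell_0]\setminus\{i\}$.
> 5. Output $\widehat x_j=-\widehat Y^\dagger\widehat\theta_j/(2\tau)$, padded with zeros.

## 5 Theoretical Analysis

### 5.1 Sample Complexity

Two lemmas give the lower bound. All proofs are in the appendix.

**Lemma 2.** *Suppose the landmarks are $(p,w)$-flat with probability at least $0.9$, where $p\ge96\epsilon^2d$. Then error $\epsilon$ with probability $2/3$ requires $m\ge c\,np^2/(w^2\epsilon^2)$.*

**Lemma 3.** *For each class there is an integer $p$ with $96\epsilon^2d\le p\le Cs_*$ such that every rule in the class gives $(p,Cp^{3/2}/d)$-flat landmarks with probability at least $0.9$.*

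Two more show that the lower bound is sharp.

**Lemma 4.** *Each class contains a rule whose first $\ell_0$ landmarks are $s$-stable with probability at least $0.9$, for some deterministic $\ell_0\le2d$ and $cs_*\le s\le d$.*

**Lemma 5.** *Let $n\ge d^{14}$ and use a rule from Lemma 4. For suitable $M_0$ and $M$, Algorithm 1 makes at most $Cnd^2/(s\epsilon^2)$ queries and has error at most $\epsilon$ with probability at least $2/3$.*

**Theorem 6.** *Assume (3.1) and define $\kappa$ by (3.2). For each of the three classes,*
$$m^*\ \ge\ c\,\frac{nd}{\epsilon^2}\min\Big\{\frac d\kappa,\frac1{\epsilon^2}\Big\}.$$
*If $n\ge d^{14}$, the reverse inequality holds with another absolute constant.*

Thus the relevant quantity is the surplus $\ell-d$. At high accuracy the cost is inversely proportional to it until it reaches $d$. The best greedy rule is worth order $\log n$ extra random landmarks, and the best rule overall is worth order $\sqrt{d\log n}$.

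The proof of the lower bound allows any comparison between two distances that each have a landmark as an endpoint. It therefore also covers the design of [1, 12], in which items rank the landmarks.

### 5.2 Computational Complexity

Algorithm 1 runs in time $O(m+nd^2+d^3)$, so the optimal rate for random landmarks is attained in time linear in $m$ and $n$. For the other two classes, the rules in Lemma 4 use their free access to $X$, and the rule for the third class searches exhaustively. They show that the lower bounds cannot be raised, and are not meant as practical methods.

## 6 Conclusion

We determined the query complexity of landmark ordinal embedding on its Gaussian benchmark, in terms of the dimension, the accuracy, the number of landmarks and the way they are selected. When $n$ is polynomial in $d$ and high accuracy is required, doubling the number of random landmarks saves more than any selection rule can.

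We did not optimize the condition $n\ge d^{14}$. We also do not know whether a polynomial-time rule outside the greedy class can reach the surplus $\sqrt{d\log n}$.

## Appendix A: Proof of Theorem 6

### A.1 Proof of Lemma 2

The list $S$ can carry information about all of $X$. We therefore prove an exponentially small bound for each fixed list and then sum over lists. By averaging, we may take the query phase to be deterministic.

**Rotations.** Fix a list $S$. If it is flat, split its subspace into orthogonal planes $\Pi_1,\dots,\Pi_p$, chosen as a function of the landmarks only. Let $P_a$ project onto $\Pi_a$, and let $J_a$ be $P_a$ followed by a quarter turn in $\Pi_a$.

Call $(j,a)$ *active* if $j\notin S$ and $1\le\|P_ag_j\|\le2$. If $S$ is not flat, no pair is active. Let $N$ count the active pairs. For a fixed list, given flat landmarks, pairs with $j\notin S$ are active independently with probability $e^{-1/2}-e^{-2}>0.47$. By Hoeffding's inequality and a union bound, with probability at least $1-n^\ell e^{-cnp}=1-o(1)$ every flat list has $N\ge np/3$.

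Define $\alpha\in(0,\pi/4]$ by $\sin^2\alpha=48\epsilon^2d/p$. Let $\zeta=(\zeta_{ja})$ be uniform signs, independent of everything else. Let $R_\zeta$ rotate the component $P_ag_j$ by the angle $\zeta_{ja}\alpha$ for each active pair. For fixed $S$ and $\zeta$, this map preserves the Gaussian law, the landmarks, the norms $\|g_j\|$ and the active pairs. Its inverse is $R_{-\zeta}$.

**No estimate fits many rotations.** We claim that if $N\ge np/3$, then for every fixed $\widehat X$,

$$\mathbb P_\zeta\big(\operatorname{err}(\widehat X,R_{-\zeta}X)\le\epsilon\big)\le9^{d^2+d}e^{-np/24}. \tag{A.1}$$

Consider the linear map that sends $[z_1,\dots,z_n]$ to the vector in $\mathbb R^N$ with entries
$$-\frac{\langle z_j,J_ag_j\rangle}{\tau\sin\alpha\,\|J_ag_j\|^2},\qquad (j,a)\text{ active}.$$
Its norm is at most $1/(\tau\sin\alpha)$, and it sends $R_{-\zeta}X$ to the vector of active signs, which we also call $\zeta$. All rigid motions of $\widehat X$ lie in one linear space of dimension at most $d^2+d$. Let $\mathcal L$ be the image of that space.

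On the event in (A.1), $\zeta$ is within $\epsilon\sqrt{nd}/\sin\alpha\le\sqrt N/4$ of $\mathcal L$. The ball of radius $\sqrt N$ in $\mathcal L$ has a $\sqrt N/4$-net of size at most $9^{d^2+d}$. Some net point $v$ then satisfies $\|\zeta-v\|\le\sqrt N/2$, and hence $\langle\zeta,v\rangle\ge N/2$. For each $v$ this has probability at most $e^{-N/8}$, which proves (A.1).

**An auxiliary oracle.** Averaged over $\zeta$, the rotation shrinks each active component by $\cos\alpha$. An adaptive algorithm could exploit this drift, so we cancel it. Put
$$\widetilde g_j=g_j+(\sec\alpha-1)\sum_{a:\,(j,a)\text{ active}}P_ag_j,\qquad \widetilde D_{ij}(X)=\tau^2\big(\|g_i\|^2+\|g_j\|^2-2\langle g_i,\widetilde g_j\rangle\big)$$
for $i\in S$. Let $P^S_X(T)$ be the probability of the answer sequence $T$ under the true oracle. Let $\widetilde P^S_X(T)$ be its probability when $\widetilde D$ replaces $D$. We will only use that $\widetilde P^S_X$ is a probability distribution.

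By construction,
$$\widetilde D_{ij}(R_\zeta X)-D_{ij}(X)=-2\tau^2\tan\alpha\sum_{a:\,(j,a)\text{ active}}\zeta_{ja}\langle g_i,J_ag_j\rangle .$$
Its second moment over $\zeta$ is at most $4\tau^4\tan^2\alpha\cdot4w^2=8w^2\tan^2\alpha/d$. The change in a logit therefore has second moment at most $32w^2\tan^2\alpha/d$. Changing a logit by $x$ costs Kullback–Leibler divergence at most $x^2/8$.

Draw $(X,S,T)$ from the true experiment, and let $\Lambda=\log\big(P_X^S(T)/\widetilde P^S_{R_\zeta X}(T)\big)$. The queries are independent of $\zeta$, so the chain rule gives
$$\mathbb E\Lambda\le4mw^2\tan^2\alpha/d\le K:=384\,mw^2\epsilon^2/p .$$
The negative part satisfies $\mathbb E\Lambda_-\le\mathbb Ee^{-\Lambda}=1$. Hence $\Lambda\le10(K+1)$ with probability at least $0.9$.

**Change of measure.** The event that the algorithm succeeds, $N\ge np/3$ and $\Lambda\le10(K+1)$ has probability at least $2/3-0.2-o(1)\ge0.4$. Bound the conditional probability of selecting each list by one. Then

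$$0.4\le e^{10(K+1)}\sum_S\mathbb E_{X,\zeta}\sum_T\widetilde P^S_{R_\zeta X}(T)\,\mathbb 1\big\{N\ge np/3,\ \operatorname{err}(\widehat X(S,T),X)\le\epsilon\big\}.$$

For each $S$ and $\zeta$, substitute $R_{-\zeta}X$ for $X$, which preserves the law of $X$ and the value of $N$. Average over $\zeta$ using (A.1), and then sum over $T$. This gives
$$0.4\le e^{10(K+1)}\,n^\ell\,9^{d^2+d}\,e^{-np/24}.$$
By (3.1), $\ell\log n+d^2=o(n)$. Therefore $K\ge np/250$, as claimed. ∎

### A.2 Greedy Rules Leave Small Eigenvalues

Let $\lambda_q$ be the $q$th smallest eigenvalue of $YY^\top$, counting its $\ell-d$ zero eigenvalues.

**Lemma 7.** *There is a constant $c_*\in(0,1/2)$ with the following property. If $q$ is even and $48\log n\le q\le c_*d$, then every greedy rule has $\lambda_q\le Cq^2/d$ w.h.p.*

*Proof.* **Step 1: Each new landmark is typical.** Condition on the indices, points and labels of the first $t-1$ landmarks, where $t\le d$. The other labelled items are then i.i.d., each conditioned to lie in the set $\mathcal A_t$ of values that lose all earlier rounds.

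Summing over index tuples shows that $\mathcal A_t$ has prior measure below $1/2$ with probability at most $n^{t-1}2^{-(n-t+1)}$. Otherwise, let $\mathcal B\subseteq\mathbb R^d$ be determined by the earlier landmarks and have Gaussian measure $\beta$. Then $y_t\in\mathcal B$ with conditional probability at most $2n\beta$.

Set $u=3\log n$. At each step we use at most three inequalities from (F1), with matrices determined by the earlier landmarks. By the preceding bound they all hold for the selected vectors w.h.p. We work on this event, and assume also that $\max_j\|g_j\|^2\le8d$.

**Step 2: A potential function.** Let $c_0\in(0,1)$ be the constant fixed below, and set $r=\lceil4q/c_0\rceil$. Then $u\le c_0r/64$, and $r\le d/2$ if $c_*$ is small. For $r\le j\le j_0=\lceil d/2\rceil$, put

$$A_j=\sum_{t\le d-j}y_ty_t^\top,\qquad z_j=\frac{j^{3/2}r^{1/2}}d,\qquad\Phi_j=\sum_{\lambda>0}\frac{z_j}{\lambda+z_j},\qquad\psi_j=\frac{\Phi_j}{\sqrt{jr}}.$$

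The sum runs over the positive eigenvalues of $A_j$, whose kernel has dimension $j$ almost surely. We show that $\psi_r\ge c_0$.

The matrix $A_{j_0}$ has at least $d/3$ positive eigenvalues, with mean at most $8d$. By Jensen's inequality, $\Phi_{j_0}\ge z_{j_0}/27$, so $\psi_{j_0}\ge1/54$.

Consider the step from $j>r$ to $j-1$, which adds a landmark $y$. Write
$$z=z_{j-1},\qquad 1+\eta=z_j/z,\qquad Q=z(A_j+zI)^{-1},\qquad b=\operatorname{tr}(Q-Q^2).$$
Then $1/j\le\eta\le3/(2j)+C/j^2$. If $\pi=z/(\lambda+z)$, then
$$\pi\le\frac{z_j}{\lambda+z_j}=\frac{(1+\eta)\pi}{1+\eta\pi}\le\pi+\eta\pi(1-\pi).$$
Summing over positive eigenvalues gives $\Phi_j-\eta b\le\operatorname{tr}Q-j\le\Phi_j$. Also $b\le\Phi_j$. The Sherman–Morrison formula now yields

$$\Phi_{j-1}=\operatorname{tr}Q-\frac{y^\top Q^2y}{z+y^\top Qy}-(j-1)\ \ge\ \Phi_j-\eta b+\frac{y^\top(Q-Q^2)y}{z+y^\top Qy}. \tag{A.2}$$

If $\psi_j>1$, then (A.2) gives $\psi_{j-1}\ge1-\eta\ge1/2$.

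Suppose instead that $c_0\le\psi_j\le1$. Then $\operatorname{tr}Q\le j+\sqrt{jr}$ and $z\le\sqrt{jr}$, so (F1) gives
$$z+y^\top Qy\le h:=j+7\sqrt{jr},\qquad y^\top(Q-Q^2)y\ge\max\{0,\ b-2\sqrt{ub}\}.$$
We have $\eta\ge1/h$, $b\le\Phi_j$ and $u/\Phi_j\le\sqrt{r/j}$. Therefore
$$\frac{\Phi_{j-1}}{\Phi_j}\ge1-\Big(\eta-\frac1h\Big)-\frac2j\sqrt{\frac u{\Phi_j}}\ge1-\frac1{2j}-\frac Cj\Big(\frac rj\Big)^{1/4}.$$
Since $1-1/(2j)\ge\sqrt{1-1/j}$, it follows that
$$\psi_{j-1}\ge(1-\beta_j)\psi_j,\qquad\beta_j=C_1r^{1/4}j^{-5/4},$$
where $C_1$ does not depend on $c_0$.

For large $d$ we have $\beta_j\le1/2$, and $\sum_{j>r}\beta_j\le4C_1$. Fix $c_0=e^{-8C_1}/54$. Downward induction, using the two cases above, gives
$$\psi_j\ge\frac1{54}\prod_{j<i\le j_0}(1-\beta_i)\ge c_0 .$$
In particular, $\Phi:=\Phi_r\ge c_0r\ge\max\{4q,64u\}$.

**Step 3: From the potential to eigenvalues.** Let $L$ equal $z_r(A_r+z_rI)^{-1}$ on the range of $A_r$ and vanish on its kernel. Then $0\preceq L\preceq I$, $\operatorname{tr}L=\Phi$ and $L\preceq z_rA_r^\dagger$. Let $P_0$ project onto $\ker A_r$.

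Let $v_1,\dots,v_{2q}$ be the next $2q\le r$ landmarks. By (F1), each satisfies
$$\|P_0v_i\|^2\le2r,\qquad\|L^{1/2}v_i\|^2\le2\Phi,\qquad\operatorname{dist}^2\big(L^{1/2}v_i,\ \operatorname{span}_{k<i}L^{1/2}v_k\big)\ge\Phi/4.$$
For the last bound, the relevant quadratic form has trace between $\Phi-2q\ge\Phi/2$ and $\Phi$.

The Gram matrix of the vectors $L^{1/2}v_i$ thus has determinant at least $(\Phi/4)^{2q}$ and trace at most $4q\Phi$. If $\mu$ is its $(q/2)$th smallest eigenvalue, the AM–GM inequality gives
$$(\Phi/4)^{2q}\le\mu^{q/2}(8\Phi/3)^{3q/2},$$
so $\mu\ge c\Phi$. The Gram matrix of the vectors $P_0v_i$ has trace at most $4qr$, so at most $q/2$ of its eigenvalues exceed $8r$.

Hence there is a $q$-dimensional space of vectors $\omega\in\mathbb R^{2q}$ for which $x=\sum_i\omega_iv_i$ satisfies
$$x^\top Lx\ge c\Phi\|\omega\|^2,\qquad\|P_0x\|^2\le8r\|\omega\|^2.$$
Write $(I-P_0)x=\sum_{t\le d-r}a_ty_t$. Then $\|a\|^2=x^\top A_r^\dagger x\ge c\Phi\|\omega\|^2/z_r$. The vector $\xi=(-a,\omega,0)\in\mathbb R^\ell$ depends linearly and injectively on $\omega$, and
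$$\|Y^\top\xi\|^2=\|P_0x\|^2\le Cz_r\|\xi\|^2 .$$
The min–max principle gives $\lambda_q\le Cz_r=Cr^2/d\le Cq^2/d$. ∎

### A.3 Proof of Lemma 3

Let $p=\lceil C_0s_*\rceil$ for a large constant $C_0\ge96$, and let $q=4p$.

If $q>c_*d$, then $s_*\ge cd$. In that case use $p=\lfloor d/2\rfloor$ instead, with any subspace and $w^2=8d$. So assume $q\le c_*d$. Then $\kappa<d$, so that $\ell-d\le q/4$ and $\ell\le2d$.

**Small eigenvalues.** For a fixed list, append $\ell-d$ independent Gaussian columns to $Y$. This can only increase $YY^\top$. By (F2), $\lambda_q\le Cq^2/d$ except with probability $Ce^{-cq^2}$.

For random landmarks this probability is below $0.01$ when $C_0$ is large. For arbitrary rules we have $q^2\ge C_0^2d\log n$, and we take a union bound over the at most $n^{2d}$ lists. For greedy rules we use Lemma 7.

**Few heavy rows.** Let the columns of $U\in\mathbb R^{\ell\times q}$ be orthonormal eigenvectors for the $q$ smallest eigenvalues of $YY^\top$. Write $U_i$ for the rows of $U$, and put
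$$t=5\sqrt{q/\ell},\qquad F(U)=\Big(\sum_i(\|U_i\|-t)_+^2\Big)^{1/2}.$$
The function $F$ is 1-Lipschitz and depends only on the column space of $U$. For a fixed list, that space is uniformly distributed.

We have $(x-t)_+\le x^2/(4t)$ and $\mathbb E\|U_i\|^4=\frac{q(q+2)}{\ell(\ell+2)}\le3q^2/\ell^2$. Hence $\mathbb EF^2\le3q/400$. By (F3), $F^2\le q/32$ except with probability $e^{-c\ell q}$. For greedy and arbitrary rules $q\ge C_0\log n$, so w.h.p. this holds for all lists at once.

**The flat subspace.** Assume that $\lambda_q\le Cq^2/d$ and $F^2\le q/32$. Let $\Delta$ be diagonal with $\Delta_{ii}=\mathbb 1\{\|U_i\|\le2t\}$, and let $W=U^\top\Delta U$. Then
$$\operatorname{tr}(I-W)=\sum_{\|U_i\|>2t}\|U_i\|^2\le4F^2\le q/8.$$
So the eigenvectors of $W$ with eigenvalue at least $1/2$ span a space of dimension at least $3q/4$. Within it, keep the vectors $a$ for which $\Delta Ua$ lies in the range of $Y$. This imposes $\ell-d\le q/4$ linear conditions and leaves dimension at least $q/2=2p$.

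For such $a$, set $v=Y^\dagger\Delta Ua$. Expanding $\Delta Ua$ in eigenvectors of $YY^\top$ gives
$$\|v\|^2\ge\frac{\|U^\top\Delta Ua\|^2}{\lambda_q}\ge\frac{\|a\|^2}{4\lambda_q}.$$
Thus these vectors $v$ form a subspace of dimension at least $2p$. For every landmark,
$$|\langle y_i,v\rangle|=|(\Delta Ua)_i|\le2t\|a\|\le4t\sqrt{\lambda_q}\,\|v\|.$$
The landmarks are therefore $(p,w)$-flat with $w^2=400q\lambda_q/\ell\le Cp^3/d^2$. ∎

### A.4 Proof of Lemma 4

We have $s_*\le3\max\{\min(d,\ell-d),\ \epsilon^2d,\ \gamma\}$. It suffices to give a construction for each term and use the one for the largest. Landmarks after the first $\ell_0$ are chosen at random.

**(a) Surplus landmarks.** Take $s=\min\{d,\ell-d\}\ge3$ and $\ell_0=d+s$ random landmarks. The matrix $HY_0$ has the nonzero singular values of a $d\times(d+s-1)$ Gaussian matrix. Stability follows from (F4) and Markov's inequality.

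**(b) Discarded directions.** Take $s=\lfloor\epsilon^2d/1000\rfloor$. If $s<3$, then (a) suffices. Otherwise use $\ell_0=d+1-s$ random landmarks. Now $HY_0$ has the nonzero singular values of a $(d-s)\times d$ Gaussian matrix, so (F4) applies.

The projection $I-P$ has rank $s$. It is independent of the other items and of the mean of these landmarks, and it sends each of these landmarks to the projection of that mean. Thus $\mathbb E\sum_j\|(I-P)g_j\|^2\le ns$. Markov's inequality gives (4.1).

The last two constructions use $\ell_0=d+1$. It suffices to find $B'$ with
$$B'Y_0=I,\qquad B'\mathbf 1=0,\qquad\|B'\|_{(s)}\le C\sqrt{d/s}. \tag{A.3}$$
Indeed, $(HY_0)^\dagger$ is then $B'$ composed with the orthogonal projection onto the range of $HY_0$.

**(c) A greedy rule.** Take $s=\lfloor c\log n\rfloor$ with $c$ small. The labels split the items uniformly into groups $0,\dots,s$, each of size at least $n^{0.9}$ w.h.p. Choose $d+1-s$ random landmarks from group $0$. Let $\bar y$ be their mean and $Y_1$ their centered matrix. Let $E=[e_1,\dots,e_s]$ be an orthonormal basis of $\ker Y_1$, chosen as a function of $Y_1$.

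For $a=1,\dots,s$, select the item in group $a$ that maximizes $\langle e_a,g_j\rangle$. All these maxima exceed $\sqrt{\log n}$ w.h.p. Given the group sizes and $Y_1$, the components of the $a$th pick orthogonal to $e_a$ remain independent standard Gaussians, and $\bar y\sim N(0,I/(d+1-s))$ is independent of them.

Let the rows of $Y_2$ be these $s$ picks minus $\bar y$. Then $K=Y_2E$ is a diagonal matrix with entries at least $\sqrt{\log n}$, plus a matrix of expected norm at most $C\sqrt s$. For small $c$, we get $\|K^{-1}\|\le s^{-1/2}$ with probability at least $0.99$. Every $x\in\mathbb R^d$ satisfies

$$x=Y_1^\dagger(Y_1x)+EK^{-1}\big(Y_2x-Y_2Y_1^\dagger(Y_1x)\big). \tag{A.4}$$

By (F4), $\mathbb E\|Y_1^\dagger\|_{(s)}\le C\sqrt{d/s}$. Given $Y_1$, the matrix $Y_2Y_1^\dagger$ has the law of $\Sigma^{1/2}ZY_1^\dagger$, where $Z$ is Gaussian and $\Sigma=I+\mathbf 1\mathbf 1^\top/(d+1-s)\preceq2I$. So (F4) also gives $\mathbb E\|Y_2Y_1^\dagger\|_{(s)}\le C\sqrt d$. Moreover, $\|K^{-1}\|_{(s)}\le2$.

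The pair $(Y_1x,Y_2x)$ is obtained from $Y_0x$ by subtracting the mean of its first $d+1-s$ entries. This map kills $\mathbf 1$ and has norm at most $3$. Composing it with (A.4) gives (A.3) with probability at least $0.9$.

**(d) An unrestricted rule.** Take $s=\lfloor\sqrt{d\log n}/20\rfloor$. We define a planted law under which $Y_0$ is stable. We then use the second moment method to find a stable list among the items.

Split the columns as $Y_0=[Y_1,Y_2]$, where $Y_2$ has $s$ columns. Let $\Omega\in\mathbb R^{(d+1)\times s}$, a function of $Y_1$, be an orthonormal basis of the orthogonal complement of $\mathbf 1$ and the columns of $Y_1$. For Gaussian $Y_1$ it spans a uniform $s$-dimensional subspace of $\mathbf 1^\perp$. Each squared row norm is therefore dominated by a $\mathrm{Beta}(s/2,(d-s)/2)$ variable. By (F1), the event
$$\mathcal D=\{\max_i\|\Omega_i\|^2\le4s/d\}$$
fails with probability at most $2(d+1)e^{-cs}=o(1)$.

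Under the planted law, $Y_1$ is Gaussian and $Y_2=Z+4\sqrt s\,\mathbb 1_{\mathcal D}\,\Omega$, with $Z$ an independent Gaussian matrix. W.h.p. $\mathcal D$ holds and $\|\Omega^\top Z\|\le3\sqrt s$. Then $K=\Omega^\top Y_2$ has $\|K^{-1}\|\le s^{-1/2}$. With $B_1=(HY_1)^\dagger$, put
$$B'=\begin{pmatrix}B_1-B_1ZK^{-1}\Omega^\top\\ K^{-1}\Omega^\top\end{pmatrix}.$$
Since $B_1Y_1=I$ and $B_1\Omega=0$, we have $B'Y_0=I$ and $B'\mathbf 1=0$. By (F4), $\mathbb E\|B_1\|_{(s)}\le C\sqrt{d/s}$ and $\mathbb E\|B_1Z\|_{(s)}\le C\sqrt d$. So $Y_0$ is $s$-stable with planted probability at least $0.99$.

Let $\rho$ be the density of the planted law relative to the Gaussian law. Split off $d+1$ disjoint groups of $n'=\lfloor n/(d+1)\rfloor$ items. Let $\bar\rho$ be the average of $\rho(Y_0)$ over all lists whose $i$th item comes from group $i$. Then $\mathbb E\bar\rho=1$.

Suppose two lists agree exactly in the positions $I$, and let a subscript $I$ denote those rows. By conditional independence and Jensen's inequality,
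$$\mathbb E[\rho\rho']=\mathbb E\big(\mathbb E[\rho\mid(Y_0)_I]\big)^2\le\mathbb E\big(\mathbb E[\rho\mid Y_1,(Y_2)_I]\big)^2=\mathbb E\exp\Big(16s\,\mathbb 1_{\mathcal D}\sum_{i\in I}\|\Omega_i\|^2\Big)\le n^{|I|/6}.$$
Two uniform lists agree in each position independently with probability $1/n'$. Since $n\ge d^3$,
$$\mathbb E\bar\rho^2\le(1+n^{1/6}/n')^{d+1}=1+o(1).$$
Thus $\bar\rho\ge1/2$ w.h.p. The unstable lists contribute at most $0.01$ to $\mathbb E\bar\rho$. By Markov's inequality, a stable list exists with probability at least $0.98-o(1)$, and the rule selects one. ∎

### A.5 Proof of Lemma 5

**Estimating one logit.** Let $Z\sim\mathrm{Bin}(M,\pi)$ and $a=(Z+1)/((M+1)\pi)$. Then $\mathbb Ea\le1+1/(M\pi)$ and $\mathbb Ea^{-1}\le1$. The inequalities $1-a^{-1}\le\log a\le a-1$ and $\log^2a\le a+a^{-1}-2$ show that both $\mathbb E\log a$ and $\mathbb E\log^2a$ lie in $[0,1/(M\pi)]$. Applying this to $Z$ and to $M-Z$ gives

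$$|\mathbb E\widehat\theta-\theta|\le2e^{|\theta|}/M,\qquad\mathbb E(\widehat\theta-\theta)^2\le8e^{|\theta|}/M. \tag{A.5}$$

**The size of the logits.** Put $\bar D_i=\tau^2(\|g_i\|^2+d)$. Given $g_i$ with $\|g_i\|^2\le8d$, the variables
$$D_{ij}-\bar D_i=\tau^2\big(\|g_j\|^2-d-2\langle g_i,g_j\rangle\big),\qquad j\ne i,$$
are i.i.d. Their moment generating function is at most $e^{Ct^2}$ for $|t|\le c\sqrt d$. Hence w.h.p., for every $i\in[n]$,

$$\max_{j\ne i}|D_{ij}-\bar D_i|\le C\sqrt{\log n},\qquad\frac1n\sum_{j\ne i}e^{2|D_{ij}-\bar D_i|}\le C. \tag{A.6}$$

The first bound is Chernoff's inequality and uses $\log n\le d$. The second fails with probability $O(n^{-2})$ for each $i$, by a fourth moment bound. From now on we condition on $X$ and $S$ satisfying (4.1) and (A.6).

**The landmark block.** Let $\delta=c\epsilon d^{-4}$ and $M_0=\lceil Cd^3e^{C\sqrt{\log n}}/\delta^2\rceil$. By (A.5) and a union bound, all logits in Step 1 are estimated within $\delta$ with probability at least $0.99$. This step uses at most $Cd^{14}e^{C\sqrt{\log n}}/\epsilon^2\le nd/\epsilon^2$ queries, since $n\ge d^{14}$.

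With exact logits, $-\frac12H\widetilde EH$ is the centered Gram matrix of the first $\ell_1$ landmarks minus $\frac12D_{12}H$. That Gram matrix is singular on $\mathbf 1^\perp$, so $\lambda=-D_{12}/2$. With estimated logits, Weyl's inequality shows that $H\widehat DH$ has operator norm error at most $Cd\delta$. Each entry of $\widehat D$ also has error at most $Cd\delta$. Restricting to $[\ell_0]$ and centering again does not increase the operator norm error. Therefore
$$\|\widehat Y\widehat Y^\top-HY_0Y_0^\top H\|_F\le Cd^2\delta .$$

Since $\|B\|\le C\sqrt d$, the first part of (F5) gives an orthonormal basis $O$ of the row space of $HY_0$ with $\|\widehat Y-HY_0O\|\le Cd^{5/2}\delta$. This is less than $1/(2\|B\|)$, so the second part gives
$$\|O\widehat Y^\dagger-B\|\le Cd^{7/2}\delta .$$

**The items.** By (4.2),
$$x_j-Px_o-O\widehat x_j=(I-P)x_j+\frac{B(\widehat\theta_j-\theta_j)}{2\tau}+\frac{(O\widehat Y^\dagger-B)\widehat\theta_j}{2\tau}.$$
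We bound the contribution of each term to the relative error, using $4\tau^4d=2$. The first term contributes at most $\epsilon/3$ by (4.1).

For the second, (A.6) gives $\mathbb E_o\frac1n\sum_{j\ne i}e^{2|\theta_{ij}|}\le C$ for each landmark $i$. Given $o$ and Step 1, the entries of each vector $\widehat\theta_j$ are independent. The entry $\widehat\theta_{ii}$ repeats the error of $\widehat\theta_{ii'}$, up to $Cd\delta$. Separating variance from bias and using (A.5),
$$\mathbb E\,\frac1n\sum_j\|B(\widehat\theta_j-\theta_j)\|^2\le C\Big(\frac{\|B\|_F^2}M+\frac{d\|B\|^2}{M^2}+\|B\|^2d^2\delta^2\Big)\le C\Big(\frac d{sM}+\frac{d^2}{s^2M^2}+d^3\delta^2\Big).$$
Take $M=\lceil C_2d/(s\epsilon^2)\rceil$ with $C_2$ large. Then the second term contributes at most $\epsilon/3$ with probability at least $0.99$.

The same bounds give $\frac1n\sum_j\|\widehat\theta_j\|^2\le Cd$ with probability at least $0.99$. The third term then contributes at most $Cd^4\delta\le\epsilon/3$.

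The total failure probability is below $1/3$. The number of queries is at most $nd/\epsilon^2+2ndM\le Cnd^2/(s\epsilon^2)$. ∎

### A.6 Proof of Theorem 6

Lemmas 2 and 3 give
$$m^*\ge c\,\frac{nd^2}{p\,\epsilon^2}\ge c\,\frac{nd^2}{s_*\epsilon^2}.$$
For $n\ge d^{14}$, Lemmas 4 and 5 give $m^*\le Cnd^2/(s_*\epsilon^2)$. Finally, $d/s_*=d/(\kappa+\epsilon^2d)$ is within a factor of two of $\min\{d/\kappa,\epsilon^{-2}\}$. ∎
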